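# The Importance of Ordering for Identification by Enumeration, Shown by a Benchmark without Fixed Points

Claude

*Autonomous unpublished manuscript*

## Foreword

This note gives a short proof of the main separation in the report of Jantke, Drefahl and Arnold [JDA 2018]. It exhibits a class of total recursive functions that identification by enumeration learns in the standard order from one fixed list of partial functions. When neighbouring observations are swapped, no computable consistent learner converges on all functions of the class. The proof does not use the recursion theorem.

> *Alles Gescheite ist schon gedacht worden, man muß nur versuchen, es noch einmal zu denken.*
> (Everything sensible has been thought before; one must only try to think it again.)
> [Goethe, "Wilhelm Meisters Wanderjahre", 1829]

## 1 Introduction

A system that learns from its user rarely controls the order of its observations. How much does this matter if the system learns by searching a list for the first hypothesis that fits?

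In [JDA 2018], such a list may contain partial functions and may be replaced during learning. The main theorem, in section 7.2 of that report, is

$$NUM^2_{part}\setminus NUM^\infty_{Xpart}\neq\emptyset .$$

It says that some class is learnable in the standard order with two new lists, whereas no number of new lists suffices for arbitrary orders. This note proves the stronger statement

$$NUM^0_{part}\setminus NUM^*_{Xpart}\neq\emptyset ,$$

in which the standard order needs no new list at all.

## 2 Characteristics of the Contribution

The proof in [JDA 2018] works with finite variants of functions that announce their own programs up to twice. Its positive half generates lists dynamically. Its negative half uses the recursion theorem in two places: at every stage, to show that the learner is defined, and at the end, to put the diagonal function into the class.

Two changes to the benchmark remove this machinery.

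First, $f(0)$ names a *rule for producing the next value* and need not be a program for $f$. The rule that defeats a learner depends on that learner alone. Any index of the rule will do, so no fixed point is needed.

Second, a function may abandon its rule only at an argument where the corresponding hypothesis is *always defined*. In the standard order, a wrong hypothesis is thus refuted before it can diverge, and one list suffices. The functions that abandon their rules are eventually zero and need no self-description either.

The whole proof consists of one observation in section 4 and two short arguments in section 5. The appendices are not used in it. Counting lists per function, they recover the result for the report's own benchmark and prove that its two new hierarchies are strict, which the report states without proof.

## 3 Concepts of Inductive Inference

### 3.1 Notions and Notations

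Let $\varphi$ be a Gödel numbering of the partial recursive functions on $\mathbb N=\{0,1,\dots\}$ [Rog 1967]. Words over $\mathbb N$ and finite lists are coded by numbers. The word $f(0)\dots f(n)$ is written $f[n]$; it is defined if all its values are. The word $w$ followed by zeros is the function $w0^\infty$. These functions form the class $C_{fin\text{-}supp}$.

An *ordering* $X=x_0,x_1,\dots$ lists every natural number at least once. The *data* $f_X[n]$ are the observations $(x_0,f(x_0)),\dots,(x_n,f(x_n))$. For the standard ordering $0,1,2,\dots$, they are identified with $f[n]$. The symbol $\circ$ appends an observation.

On data $\sigma$, a partial function $g$ is

- *consistent* if $g(x)$ is defined and equal to $y$ for every $(x,y)$ in $\sigma$;
- *refuted* if $g(x)$ is defined and different from $y$ for some $(x,y)$ in $\sigma$;
- *undecided* otherwise. This is the relation $\prec$ of [JDA 2018].

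### 3.2 Conventional Concepts

A *learner* is a partial recursive function $\mathcal L$ from data to indices. It is *consistent* on $f$ and $X$ if, for each $\sigma=f_X[n]$, the value $\mathcal L(\sigma)$ is defined and $\varphi_{\mathcal L(\sigma)}$ is consistent on $\sigma$. It *converges* if the sequence $\mathcal L(f_X[n])$ is eventually constant.

A class of total recursive functions is in $CONS$ if one learner is consistent and converges to a correct index on each of its functions, in the standard ordering. Requiring this on all orderings gives $CONS^{arb}$.

## 4 Generalized Dynamic Identification by Enumeration

A partial recursive *generator* $\gamma$ is *appropriate* for $f$ on $X$ if the following hold.

**(a)** For each $\sigma=f_X[n]$, the value $\gamma(\sigma)$ is an index of a total function $h$. The list $\varphi_{h(0)},\varphi_{h(1)},\dots$ is the current *space of hypotheses*.

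**(b)** This space has a member consistent on $\sigma$, and each undecided member is preceded by a consistent one. Equivalently, the first unrefuted member exists and is consistent.

**(c)** The sequence $\gamma(f_X[n])$ is eventually constant, and the final space contains $f$.

These are conditions ii–ix in section 6 of [JDA 2018]. A class of total recursive functions is in $NUM^*_{part}$ if one generator is appropriate for all its functions on the standard ordering. It is in $NUM^*_{Xpart}$ if one generator is appropriate for all its functions on all orderings.

A superscript $k$ in place of $*$ allows, per function, at most $k$ values of $\gamma$ besides the default $\gamma(\varepsilon)$. The superscript $\infty$ may be read as "some finite bound" or as "no bound". Either way, $NUM^\infty_{Xpart}\subseteq NUM^*_{Xpart}$.

(The report's formula for the bound $k$ counts over the whole class, while its explanation and proof count per function. The theorem below holds under both conventions, since its generator is constant.)

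Gold's argument for identification by enumeration [Gol 1967] turns a generator into a learner.

**Observation.** *For every generator $\gamma$ there is a learner $\mathcal L_\gamma$ that is consistent and converges to an index of $f$ on $X$ whenever $\gamma$ is appropriate for $f$ on $X$.*

*Proof.* Go through the current space in order. Run each member on all observed arguments in parallel until it is refuted or found consistent, and output the index of the first consistent one. By (a) and (b), this halts. Once the space is final, the selected position never decreases and never passes a position of $f$. So the output stabilizes, and its limit agrees with all observations. ∎

## 5 Benchmarking

### 5.1 The Benchmark Class

For each $e\in\mathbb N$, define a partial recursive function $\psi_e$, called a *spine*, by

$$\psi_e(0)=e,\qquad \psi_e(2n+1)=1,\qquad \psi_e(2n+2)=\varphi_e(\psi_e[2n]).$$

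The values at odd arguments are defined unconditionally. Whenever the word $w=\psi_e[2n]$ is defined, the functions

$$w\,0\,v\,0^\infty\qquad(v\in\mathbb N)$$

are called *teeth* of $\psi_e$. The class $C_{comb}$ consists of the total spines and the teeth of all spines.

### 5.2 Benchmarking Exemplified

**Theorem.** $C_{comb}\in NUM^0_{part}\setminus NUM^*_{Xpart}$. *In particular,* $NUM^2_{part}\setminus NUM^\infty_{Xpart}\neq\emptyset$.

#### Proof of $C_{comb}\in NUM^0_{part}$

Let $\gamma$ always return the same space, an effective list of all spines and all functions $w0^\infty$. This space contains $C_{comb}$. So it suffices to show that no member is undecided on data $f[m]$ with $f\in C_{comb}$.

A total member is never undecided, and a spine $\psi_e$ with $e\neq f(0)$ is refuted at $0$. This leaves $\psi_{f(0)}$ in case it is not total. Then $f$ is one of its teeth, say $f=\psi_{f(0)}[2n]\,0\,v\,0^\infty$. For $m\le 2n$ the spine is consistent. For $m>2n$ it is refuted at $2n+1$, where it has value $1$ and $f$ has value $0$. ∎

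#### Proof of $C_{comb}\notin NUM^*_{Xpart}$

Otherwise, the observation gives a learner $\mathcal L$ that is consistent and converges on every function of $C_{comb}$ in the ordering

$$X=0,\ 2,1,\ 4,3,\ 6,5,\ \dots$$

For a word $w$ of length $2n+1$, let $w_X$ list its observations in this order. Define the partial recursive function

$$p(w)=\mu v\,\big[\,\mathcal L(w_X\circ(2n+2,v))\neq\mathcal L(w_X)\,\big],$$

and let $e$ be any index of $p$.

Suppose that $w=\psi_e[2n]$ is defined. For every $v$, the presentation of the tooth $w\,0\,v\,0^\infty$ begins with $w_X\circ(2n+2,v)$. Hence $\mathcal L$ is defined on $w_X$ and on all these extensions. By consistency, its outputs for $v=0$ and $v=1$ differ, so one of them differs from $\mathcal L(w_X)$. Thus $\psi_e(2n+2)=p(w)$ is defined.

By induction, $\psi_e$ is total and so belongs to $C_{comb}$. But by the choice of $p$, the learner changes its hypothesis on receiving each observation $(2n+2,\psi_e(2n+2))$. This contradicts convergence. ∎

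## 6 Summary & Conclusions

One space of hypotheses in the standard order can achieve what no generator achieves once neighbouring observations are swapped. The class $C_{comb}$ therefore shows at once that $NUM^k_{Xpart}\subsetneq NUM^k_{part}$ for every $k\in\mathbb N\cup\{*\}$. Together with the observation, the two proofs also give $CONS^{arb}\subsetneq CONS$.

That last separation is already in [JB 1981], which I cite through [JDA 2018] without having seen its proof. Its statement gives no bound on the number of spaces, so it does not by itself yield the theorem. Dependence on the ordering is also known for consistent partial identification [JS 2009] and for consistent learning of languages from informants [AKS 2018, Proposition 15].

Several ingredients are borrowed:

- Forcing a consistent learner to change its mind by offering two continuations is the classical argument associated with [Wie 1976].
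- Presenting a value ahead of the zero that explains it comes from [JDA 2018], as does telling the members of a fixed list apart by their value at $0$.
- Running a datum as a program on the data is the idea of the self-learning classes of Case and Kötzing [CK 2011].
- Reserving one part of a class for each index $e$ is standard in diagonalization; see, for example, [Ber 2012].

The contribution of this note is the class $C_{comb}$, which combines these ideas so that neither fixed points nor changes of the space are needed.

## Appendix A: The Benchmark Class $C^{\le2}_{w\text{-}q\text{-}like}$

The report's own witness consists of the total recursive $f$ with exactly one or two zeros such that:

- if $n$ is the last zero, then $\varphi_{f(n+1)}$ is total and equals $f$ almost everywhere;
- if there are two zeros $n_1<n_2$, then $f[x]=\varphi_{f(n_1+1)}[x]$ for $n_1<x<n_2$.

Self-reference is built into this class. The argument below therefore uses the recursion theorem once, in this form: for every total recursive $c$ there are infinitely many $e$ with $\varphi_e=\varphi_{c(e)}$ [Rog 1967]. Spaces are counted per function.

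#### Proof of $C^{\le2}_{w\text{-}q\text{-}like}\in NUM^2_{part}$

For a word $u$ ending in $0$, let the space $H_u$ have a member for each number $j$ and word $t$. This member begins with $u\,j\,t$ and agrees with $\varphi_j$ afterwards. For each $j$, the member with empty $t$ is listed first.

On data $\sigma$, generate $H_u$ for the longest prefix $u$ of $\sigma$ ending in $0$. If there is none, generate a default list of $C_{fin\text{-}supp}$. At most two new spaces occur on a function $f$ of the class, and the last one contains $f$.

It remains to check (b) for $H_u$. If $\sigma=u$, every member is consistent. Otherwise $\sigma=u\,j\,t$. The member for $(j,t)$ is then consistent, and all members with another $j$ are refuted. If $u$ ends at the last zero of $f$, all members with this $j$ are total. If it does not, the first of them is consistent by the second condition on $f$. ∎

#### Proof of $C^{\le2}_{w\text{-}q\text{-}like}\notin NUM^*_{Xpart}$

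Suppose that $\mathcal L$ is consistent and converges on the class in the ordering $X$ of section 5.2. Fix two distinct positive indices $a,b$ of the constant function $1$. Define $p$ as before, with the search restricted to $v\in\{a,b\}$. By the recursion theorem, there is $e>0$ with

$$\varphi_e[2]=1\,0\,e,\qquad \varphi_e(2n+1)=1,\qquad \varphi_e(2n+2)=p(\varphi_e[2n])\qquad(n\ge1).$$

If $n\ge1$ and $w=\varphi_e[2n]$ is defined, then $w\,0\,a\,1^\infty$ and $w\,0\,b\,1^\infty$ both belong to the class. As before, consistency makes $p(w)$ defined. So $\varphi_e$ is total, and its only zero is followed by $e$. It belongs to the class, yet $\mathcal L$ changes its hypothesis on it infinitely often. ∎

## Appendix B: On the Two Hierarchies

With spaces counted per function, the device of naming a rule also proves

$$NUM^{k+1}_{Xpart}\setminus NUM^k_{part}\neq\emptyset\qquad\text{for every }k\in\mathbb N .$$

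Hence both chains $(NUM^k_{part})_k$ and $(NUM^k_{Xpart})_k$ are strict. Together with the theorem, this makes $NUM^j_{Xpart}$ and $NUM^k_{part}$ incomparable whenever $j>k$.

Let $\Phi_e(u)$ be the running time of $\varphi_e(u)$. For a word $w$ and a number $e$, let $\eta=\eta_{w,e}$ begin with $w\,0\,(e+1)$ and continue by

$$\eta(x+1)=\eta(x)+\varphi_e(\eta[x])+\Phi_e(\eta[x])\qquad(x>|w|).$$

This function is either total or a finite word. Beyond argument $|w|$ it is positive and nondecreasing. As with running times themselves [Blu 1967], the relation $\eta_{w,e}(x)=y$ is decidable, because no computation involved may take more than $y$ steps.

Let $D_k$ consist of $C_{fin\text{-}supp}$ and all total $\eta_{w,e}$ for which $w$ has at most $k$ zeros.

#### Proof of $D_k\in NUM^{k+1}_{Xpart}$

Call $(w,e)$ a *candidate* if $w$ has at most $k$ zeros and the data contain all observations of the word $w\,0\,(e+1)$. Take the shortest candidate whose $\eta_{w,e}$ is consistent, and generate the constant list of this function. If there is none, generate a default list of $C_{fin\text{-}supp}$. This is effective and satisfies (a) and (b).

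A function $f\in D_k$ has at most $k+1$ candidates altogether. Each is eventually consistent forever if $\eta_{w,e}=f$, and eventually fails to be consistent forever otherwise. So the generator stabilizes on a list of $f$ alone or on the default. In the second case no candidate gives $f$, so $f\in C_{fin\text{-}supp}$. This proves (c). ∎

#### Proof of $D_k\notin NUM^k_{part}$

Let $\gamma$ be appropriate for all of $D_k$ on the standard ordering, and let $\mathcal L=\mathcal L_\gamma$. Since $C_{fin\text{-}supp}\subseteq D_k$, conditions (a) and (b) hold on every nonempty word.

Let $e$ be an index of the following rule. On a word $u$, search in parallel for some $y\ge|u|$ at which $\varphi_{\mathcal L(u)}$ is defined, and output $\varphi_{\mathcal L(u)}(y)+1$.

Let $w$ have at most $k$ zeros, and suppose that $\eta=\eta_{w,e}$ is total. For each $u=\eta[x]$ with $x>|w|$, the argument $y$ found satisfies

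$$\eta(y)\ge\eta(x+1)>\varphi_{\mathcal L(u)}(y).$$

Then $\mathcal L$ fails to learn $\eta\in D_k$, contrary to the observation.

So $\eta_{w,e}$ is a finite word $u$, with one more zero than $w$, on which the search fails. The first consistent member of the space $\gamma(u)$ is therefore defined exactly on the arguments of $u$. On any proper extension $u'$ of $u$, this member is undecided and has no consistent predecessor. By (b), $\gamma(u')\neq\gamma(u)$.

Starting with the empty word, apply this step $k+1$ times. It yields words $u_0,\dots,u_k$, each properly extending the one before. On the function $u_k0^\infty\in D_k$, the generator takes the $k+2$ distinct values $\gamma(u_0),\dots,\gamma(u_k),\gamma(u_k0)$. At least $k+1$ of them differ from the default. ∎
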